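# A Fourth-Root Law for Weighted Data Selection in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

How strong must the signal be before data selection becomes hard? A selector passes $d+k$ weighted examples from a dataset in $\mathbb R^d\times\mathbb R$ to minimum-norm least squares. Zhang (2026a) constructed datasets on which every such selection loses a factor $1+\Gamma_{d,k}$, which is of order $d/(k+1)$. His construction shifts the optimal predictor far from the origin. We determine how much of this shift can be removed.

If the signal-to-noise ratio is at most $B\ge1$ and the feature second-moment matrix has condition number at most $\kappa$, then for $0\le k<d$ the worst-case relative excess loss is, up to absolute constants,
$$\min\Bigl\{B,\ \sqrt\kappa\,B^{1/4},\ \frac{d-k}{k+1}\Bigr\}.$$
For isotropic features and budget $d$ we obtain exact values. At $B=m^2(m^2-1)/12$, with $m\ge2$ an integer, the worst loss ratio over all dimensions equals $m$. The extremal dataset is a regular simplex whose labels form an arithmetic progression. The matching upper bounds come from writing the optimal predictor as an average of at most $d+1$ minimum-norm interpolants.

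## 1 Introduction

Hanneke, Moran, Shlimovich and Yehudayoff (2025a,b) asked how well a fixed learner can do on a dataset after training on only $n$ of its examples. For minimum-norm least squares with nonnegative weights, let $F_{\mathrm w}(d,n)$ be the worst ratio of the resulting loss to the optimal loss. They showed that $F_{\mathrm w}(d,d)=d+1$ and $F_{\mathrm w}(d,2d)=1$. Zhang (2026a) proved $F_{\mathrm w}(d,d+k)\ge1+\Gamma_{d,k}$ for the budgets in between and conjectured equality.

Such a lower bound has to defeat two kinds of selection. Those that span $\mathbb R^d$ are made to fit noise. Those that do not span are made to miss signal, by a large shift of the optimum. In Zhang's general construction the signal-to-noise ratio is at least $d^2$, so a linear model explains all but a $1/d^2$ fraction of the label energy. We ask what remains of the lower bound when the signal is moderate, so that the selector can trade fitted noise against missed signal.

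**Contributions.**

- **Exact values for isotropic features.** Signal-to-noise ratio at most $m^2(m^2-1)/12$ guarantees loss ratio at most $m$ from $d$ examples, in every dimension. An explicit dataset attains this bound (Theorem 2.1).
- **The order of the excess at every budget $d\le n<2d$.** We prove matching lower and upper bounds jointly in the dimension, the budget, the signal and the condition number (Theorem 2.2).
- **The signal needed for the harmonic bound.** When $\Gamma_{d,k}>1$, isotropic data reach Zhang's value with signal of order $\Gamma_{d,k}^4$ and no less. With unrestricted conditioning, signal $\Gamma_{d,k}$ is enough to approach it (Theorem 2.3).
- **An obstruction.** A selector that ignores the labels cannot improve on the exponent $1/2$ in $B$. Volume sampling therefore cannot give our upper bounds (Proposition 7.1).

**Proof architecture.** The lower bounds use Zhang's simplex blocks with a new signal. Inside a block, the selector can omit examples whose signal values are close, so we space those values evenly. Shrinking the features along the signal direction then magnifies whatever is missed.

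For the upper bounds we consider the polytope of predictors whose residuals have the same signs as the optimal residuals. The minimum-norm point of each face is a minimum-norm interpolant. We decompose the optimum into such points along a decreasing chain of faces. If they all have large loss, their correlations with the signal must be widely spread. The variance of these correlations is at most $B$, and comparing the two facts gives the sharp constant.

**Reading guide.** Section 2 states the results and Section 3 fixes coordinates. Section 4 proves the lower bounds and Section 5 the upper bounds. Sections 6 and 7 discuss earlier work and open questions. Appendix A proves two elementary lemmas.

## 2 Setting and main results

For a finite multiset $D=\{(x_i,y_i)\}_{i=1}^N$ in $\mathbb R^d\times\mathbb R$, put
$$L_D(w)=\frac1N\sum_i(\langle w,x_i\rangle-y_i)^2,\qquad L_D^\star=\min_wL_D(w),\qquad H=\frac1N\sum_ix_ix_i^\top .$$
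A *selection* of budget $n$ is a nonempty set of at most $n$ examples with positive weights. Its *output* $\hat w$ is the minimizer of the weighted squared loss that has least Euclidean norm. Its *ratio* is $L_D(\hat w)/L_D^\star$, with $0/0=1$, and its *excess* is the ratio minus one. Let $\varrho_n(D)$ be the infimum of the ratio over selections of budget $n$. Thus $F_{\mathrm w}(d,n)=\sup_D\varrho_n(D)$.

When $H\succ0$ and $L_D^\star>0$, define the signal-to-noise ratio and the condition number by
$$B(D)=\frac{L_D(0)-L_D^\star}{L_D^\star},\qquad \kappa(D)=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}.$$
We call $D$ *isotropic* if $\kappa(D)=1$. We study
$$F(d,n;B,\kappa)=\sup\{\varrho_n(D):\ B(D)\le B,\ \kappa(D)\le\kappa\}.$$

**Isotropic features.** For an integer $m\ge2$, let $B_m=m^2(m^2-1)/12$.

**Theorem 2.1.**

- (a) For every integer $m\ge2$, $\ \max_dF(d,d;B_m,1)=m$. The maximum is attained at $d=m-1$.
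- (b) For $d\ge2$, $\ F(d,d;B,1)=d+1$ if and only if $B\ge d(d+1)^2(d+2)/12$.
- (c) For every $B\ge1$, $\ \bigl|\sup_dF(d,d;B,1)-(12B)^{1/4}\bigr|\le1$.

| Bound on the signal-to-noise ratio | 1 | 6 | 20 | 50 | 105 | 825 |
|---|---|---|---|---|---|---|
| Worst ratio at budget $d$, over all $d$ | 2 | 3 | 4 | 5 | 6 | 10 |

For example, suppose a linear model explains at most 98% of the label energy of an isotropic dataset. Then $d$ examples give ratio at most $5$, whatever the dimension.

**All budgets and condition numbers.**

**Theorem 2.2.** Let $0\le k\le d-1$ and $B,\kappa\ge1$, and put
$$R=\min\Bigl\{B,\ \sqrt\kappa\,B^{1/4},\ \frac{d-k}{k+1}\Bigr\}.$$
Then
$$\frac R{48}\ \le\ F(d,d+k;B,\kappa)-1\ \le\ 20R .$$

**The harmonic lower bound.** Zhang's quantity is
$$\Gamma_{d,k}=\max\ \frac{s-k}{1/r_1+\dots+1/r_s},$$
where the maximum is over partitions $d=r_1+\dots+r_s$ into $s>k$ positive integers.

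**Theorem 2.3.** Let $0\le k\le d-1$ and $n=d+k$.

- (a) Some isotropic dataset has $\varrho_n(D)=1+\Gamma_{d,k}$ and $B(D)\le2\lceil d/(k+1)\rceil^4$. If $\Gamma_{d,k}>1$, then every isotropic dataset with $\varrho_n(D)\ge1+\Gamma_{d,k}$ has $B(D)\ge\Gamma_{d,k}^4/12$.
- (b) For every $B>0$,
$$\min\{1+B,\,F_{\mathrm w}(d,n)\}\ \le\ F(d,n;B,\infty)\ \le\ \min\{2+2B,\,F_{\mathrm w}(d,n)\}.$$

The two signal bounds in (a) have the same order. If $d\ge2(k+1)$, a balanced partition into $2(k+1)$ parts gives $\Gamma_{d,k}\ge d/(8(k+1))$. Otherwise $\lceil d/(k+1)\rceil\le2$.

## 3 Preliminaries and tools

**Whitening.** We use the coordinates of Zhang (2026a). Let $w^\star$ minimize $L_D$, and set
$$\xi_i=H^{-1/2}x_i,\qquad \eta_i=\frac{y_i-\langle w^\star,x_i\rangle}{\sqrt{L_D^\star}},\qquad q=\frac{H^{1/2}(w-w^\star)}{\sqrt{L_D^\star}}.$$
The pairs $(\xi_i,\eta_i)$ form a *whitened system*, meaning that
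$$\frac1N\sum_i\xi_i\xi_i^\top=I,\qquad \sum_i\eta_i\xi_i=0,\qquad \frac1N\sum_i\eta_i^2=1 .$$
Write $\varepsilon_i(q)=\eta_i-\langle q,\xi_i\rangle$ for the residuals. Expanding the product gives
$$\frac1N\sum_i\varepsilon_i(q)\,\varepsilon_i(q')=1+\langle q,q'\rangle. \tag{3.1}$$
In particular, the excess at $q$ is $\|q\|^2$.

**The tie rule.** Put $c=-H^{1/2}w^\star/\sqrt{L_D^\star}$ and $A=\lambda_{\max}(H)H^{-1}$. Then
$$\|c\|^2=B(D),\qquad I\preceq A\preceq\kappa(D)I,$$
and $\|w\|^2$ is a fixed positive multiple of
$$f(q)=\tfrac12\langle q-c,\,A(q-c)\rangle .$$
The minimizers of a selected loss form an affine subspace $q_0+V$. Here $V$ is the orthogonal complement of the selected $\xi_i$, and we take $q_0\perp V$. The output minimizes $f$ on this subspace, so its excess is at least $\|q_0\|^2$. If $A=I$, the excess is exactly
$$\|q_0\|^2+\|\Pi_Vc\|^2, \tag{3.2}$$
where $\Pi_V$ denotes orthogonal projection onto $V$.

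Conversely, any whitened system, vector $c$ and matrix $A\succ0$ are realized by the dataset
$$x_i=A^{-1/2}\xi_i,\qquad y_i=\eta_i-\langle c,\xi_i\rangle,$$
up to an irrelevant scaling of $A$. We may therefore choose these three objects independently.

**Two elementary bounds.** The next two lemmas are proved in Appendix A.

**Lemma 3.1 (one example).** Some single example has ratio at most $2(1+B(D))$. If $D$ is isotropic, some single example has ratio at most $\max\{2,\,1+B(D)\}$.

**Lemma 3.2 (spanning selections).** For $0\le k\le d-1$, $\ \varrho_{d+k}(D)\le(d+1)/(k+1)$.

## 4 Proofs and constructions

**Blocks with an arithmetic signal.** Fix a partition $d=r_1+\dots+r_s$. Put $C=(\sum_j1/r_j)^{-1}$ and $N=d+s$. Identify $\mathbb R^d$ with the orthogonal sum of the spaces
$$E_j=\Bigl\{z\in\mathbb R^{\{0,\dots,r_j\}}:\ \sum_iz_i=0\Bigr\}.$$
Block $j$ has $r_j+1$ examples, defined by
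$$\langle q,\xi_{j,i}\rangle=\sqrt N\,q_{j,i},\qquad \eta_{j,i}=\sqrt N\,a_j,\qquad a_j=\sqrt{\frac C{r_j(r_j+1)}} .$$
This is a whitened system, because the coordinates in each block sum to zero and $\sum_j(r_j+1)a_j^2=1$. It is the whitened form of Zhang's instance. Our signal will be built from the unit vectors $u_j\in E_j$ proportional to $(i-r_j/2)_{i=0}^{r_j}$.

Every selected loss separates across the blocks, and hence so do $q_0$ and $V$. A block that keeps all its examples contributes nothing to $V$.

**Lemma 4.1 (cost of omissions).** Suppose a selection omits $h\ge1$ examples of block $j$, and write $r=r_j$. The components $q_{0,j}$ and $V_j$ of $q_0$ and $V$ satisfy
$$\dim V_j=h-1,\qquad \|q_{0,j}\|^2=\frac Cr\cdot\frac{r+1-h}h,\qquad \|\Pi_{V_j}u_j\|^2\ge\frac{h(h^2-1)}{r(r+1)(r+2)} .$$

*Proof.* Let $U$ be the omitted set. The retained features are independent, so the minimizers are the vectors of $E_j$ that equal $a_j$ outside $U$. Thus $V_j$ consists of the zero-sum vectors supported on $U$, and $q_{0,j}$ equals $-(r+1-h)a_j/h$ on $U$. This gives the first two identities.

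The projection of $(i-r/2)_i$ onto $V_j$ has squared norm
$$\frac1h\sum_{\substack{i,i'\in U\\ i<i'}}(i-i')^2 .$$
This is smallest when $U$ consists of consecutive integers, where it equals $h(h^2-1)/12$. The whole vector has squared norm $r(r+1)(r+2)/12$. ∎

**Construction for Theorem 2.1.** Take one block, so that $r=C=d$. Take $A=I$ and $c=\sqrt{B_{d+1}}\,u_1$. A selection of budget $d$ omits $h\ge1$ examples. By (3.2) and Lemma 4.1, its ratio is at least
$$(d+1)\Bigl(\frac1h+\frac{h(h^2-1)}{12}\Bigr).$$
The factor in parentheses is $1$ for $h=1,2$ and exceeds $2$ for $h\ge3$. Therefore
$$F(d,d;B_{d+1},1)\ge d+1. \tag{4.1}$$

In the original coordinates, this dataset is a regular simplex with labels $1+(d+1)(i-d/2)$ for $0\le i\le d$. For $d=2$, take three unit vectors at mutual angles of $120^\circ$ with labels $-2,1,4$. Then $L_D^\star=1$ and $B(D)=6$. Every pair has ratio $3$, and the three single examples have ratios $3$, $15/2$ and $3$.

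**Construction for Theorem 2.3(a).** Take a balanced partition attaining $\Gamma_{d,k}$. Take $A=I$ and
$$c=\sum_j\sqrt{b_j}\,u_j,\qquad b_j=\frac C{12}(r_j+1)(r_j+2)(3r_j+1).$$
By (3.2) and Lemma 4.1, omitting $h$ examples from a block of dimension $r$ contributes excess at least
$$\frac Cr\Bigl(\frac{r+1-h}h+\frac{(3r+1)h(h^2-1)}{12}\Bigr)\ \ge\ hC .$$
Equality holds for $h=1,2$. For $h\ge3$, the second summand alone is at least $2rh$.

A selection of budget $d+k$ omits at least $s-k$ examples, so its excess is at least $(s-k)C=\Gamma_{d,k}$. Omitting one example from each of $s-k$ blocks and using equal weights attains this value.

Finally, $b_j\le2r_j^4\cdot C/r_j$ and $\sum_jC/r_j=1$. Hence
$$B(D)\le2\max_jr_j^4\le2\lceil d/(k+1)\rceil^4 .$$

**Ill-conditioned features.** The remaining constructions shrink the features in one direction.

**Lemma 4.2 (amplification).** Take any whitened system and any unit vector $u$. Let $c=\sqrt B\,u$ and $A=I+(\kappa-1)uu^\top$. The output $q$ of every selection satisfies
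$$\|q\|\ \ge\ \sqrt B\ \frac{\kappa\|\Pi_Vu\|}{1+\kappa\|\Pi_Vu\|}.$$

*Proof.* Optimality of $q$ for $f$ on $q_0+V$ means that $\Pi_VA(q-c)=0$. Equivalently,
$$\Pi_Vq=\bigl(\kappa\sqrt B-(\kappa-1)\langle u,q\rangle\bigr)\,\Pi_Vu .$$
Thus $\|q\|\ge\kappa(\sqrt B-\|q\|)\|\Pi_Vu\|$, which rearranges to the claim. ∎

**Proof of the lower bound in Theorem 2.2.** Suppose first that $R\le2$. Use $d$ blocks of dimension one, with $A=I$ and $c=d^{-1/2}\sum_ju_j$. Then $B(D)=1$. A block that omits one or two examples contributes $1/d$, and at least $d-k$ examples are omitted. Put $t=(d-k)/(k+1)\ge R$. The excess is at least
$$\frac{d-k}{2d}\ge\frac{t}{2(1+t)}\ge\frac R{2(1+R)}\ge\frac R6 .$$

Now suppose that $R>2$. Put $r=\lfloor R/2\rfloor$ and $s=\lceil d/r\rceil$. Then
$$\frac R4\le r\le\frac R2,\qquad 2(k+1)\le s\le\min\Bigl\{d,\frac{3d}{2r}\Bigr\}.$$
Use the balanced partition into $s$ parts. Each part is at most $r$ and at least $\lfloor d/s\rfloor\ge d/(2s)\ge r/3$. Hence $C\ge r/(3s)$. Choose $c$ and $A$ as in Lemma 4.2, with $u=s^{-1/2}\sum_ju_j$.

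Fix a selection of budget $d+k$, and let $s_1$ count the blocks that omit exactly one example. At least $s-k\ge s/2$ examples are omitted. Since $h\le2(h-1)$ for $h\ge2$, we get
$$s_1+2\dim V\ge s/2 .$$
One of two cases therefore holds.

*Case $s_1\ge s/4$.* The excess is at least $\|q_0\|^2\ge s_1C\ge r/12\ge R/48$.

*Case $\dim V\ge s/8$.* We have $h(h^2-1)\ge6(h-1)$ and $r_j(r_j+1)(r_j+2)\le6r^3$. Lemma 4.1 then gives
$$\|\Pi_Vu\|^2\ge\frac{\dim V}{s\,r^3}\ge\frac1{R^3}.$$
By Lemma 4.2, the excess is at least $\frac B4\min\{1,\kappa^2/R^3\}$. This is at least $R/4$, because $B\ge R$ and $\kappa^2B\ge R^4$. ∎

**Proof of Theorem 2.3(b).** The upper bound follows from Lemma 3.1 and the definition of $F_{\mathrm w}$.

For the lower bound, take any dataset $D$ with $\varrho_n(D)>1$. It has $L_D^\star>0$, since otherwise a basis of its feature span would fit all labels. Whiten $D$ inside its feature span. If that span is a proper subspace, add one zero-residual example along each missing coordinate and renormalize. This gives a whitened system in $\mathbb R^d$ on which every spanning selection of budget $n$ has ratio at least $\varrho_n(D)$. The ratio of a spanning selection does not depend on $c$ or $A$.

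Choose a unit vector $u$ outside the finitely many proper subspaces spanned by features, and take $c$ and $A$ as in Lemma 4.2. Over all nonspanning selections, $\|\Pi_Vu\|$ is bounded below by a positive constant independent of $\kappa$. Their ratios are therefore at least $1+B-o(1)$, uniformly, as $\kappa\to\infty$. Hence
$$F(d,n;B,\infty)\ge\min\{1+B,\ \varrho_n(D)\}.$$
Take the supremum over $D$. ∎

## 5 Structural results

**The residual polytope.** Fix a dataset in the coordinates of Section 3. Define
$$P=\{q:\ \eta_i\varepsilon_i(q)\ge0\text{ whenever }\eta_i\ne0,\quad \varepsilon_i(q)=0\text{ whenever }\eta_i=0\}.$$
This polyhedron contains $0$. By (3.1), the nonnegative numbers $\eta_i\varepsilon_i(q)$ sum to $N$ for every $q\in P$. So all residuals are bounded on $P$. Since the features span, $P$ is bounded.

The residuals of two points of $P$ never have opposite signs. Thus (3.1) also gives
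$$1+\langle q,q'\rangle\ge0\qquad(q,q'\in P). \tag{5.1}$$

For a nonempty face $G$ of $P$, including $P$ itself, let $q_G$ be the minimizer of $f$ on $G$.

**Lemma 5.1 (faces give selections).** Either $q_G=c$, or $q_G$ is the output of a selection of at most $d$ examples with equal weights.

*Proof.* Let $S=\{i:\varepsilon_i(q_G)=0\}$ and $E=\{q:\varepsilon_i(q)=0\text{ for all }i\in S\}$. Every equality defining $G$ is indexed by $S$, and all inequalities not indexed by $S$ are strict at $q_G$. So a neighborhood of $q_G$ in $E$ lies in $G$. By convexity, $q_G$ minimizes $f$ on $E$.

If $E=\mathbb R^d$, then $q_G=c$. Otherwise, select examples from $S$ whose features form a basis of $\operatorname{span}\{\xi_i:i\in S\}$. Their loss vanishes exactly on $E$, so their output is $q_G$. ∎

**Decomposing the optimum.** The next lemma supplies the candidate selections for both upper bounds.

**Lemma 5.2 (ordered decomposition).** There are points $q_1,\dots,q_p$ of the form $q_G$, with $p\le d+1$, and probabilities $\pi_a>0$ such that

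- (i) $\sum_a\pi_aq_a=0$;
- (ii) $\langle A(q_a-c),\,q_b-q_a\rangle\ge0$ whenever $a\le b$;
- (iii) $\sum_a\pi_aq_aq_a^\top\preceq I$.

*Proof.* We claim that every point $x$ of a face $G$ is a convex combination of a list of at most $\dim G+1$ points $q_{G'}$, with $G'\subseteq G$, that satisfies (ii). We use induction on $\dim G$.

If $x=q_G$, one point suffices. Otherwise, follow the ray from $q_G$ through $x$ to its last point $x'$ in $G$. Then $x$ lies on the segment from $q_G$ to $x'$, and $x'$ lies in a proper face of $G$. Decompose $x'$ in that face, and put $q_G$ at the front of the list. All later points lie in $G$. So (ii) for the first index is the first-order optimality condition for $q_G$. This proves the claim.

Apply the claim to $x=0$ and $G=P$, and discard points of weight zero. This gives (i) and (ii).

For (iii), put $T_{ab}=1+\langle q_a,q_b\rangle$. By (5.1) and (i),
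$$T_{ab}\ge0,\qquad \sum_b\pi_bT_{ab}=1. \tag{5.2}$$
So the matrix $(T_{ab}\pi_b)_{a,b}$ is stochastic. Let $v$ be an eigenvector of $\sum_a\pi_aq_aq_a^\top$ with eigenvalue $\sigma>0$. The vector with entries $g_a=\langle v,q_a\rangle$ is nonzero and satisfies $\sum_bT_{ab}\pi_bg_b=\sigma g_a$. Hence $\sigma\le1$. ∎

Fix this decomposition for the rest of the section, and put
$$\Lambda=\min_a\bigl(1+\|q_a\|^2\bigr).$$
By Lemma 5.1, either some selection of budget $d$ has ratio $\Lambda$, or $\Lambda=1+B(D)$. In the second case Lemma 3.1 applies. Therefore
$$\varrho_d(D)\le2\Lambda,\qquad\text{and}\qquad \varrho_d(D)\le\max\{2,\Lambda\}\ \text{ if $D$ is isotropic.} \tag{5.3}$$

**A one-dimensional inequality.** Write $t_+=\max\{t,0\}$.

**Lemma 5.3 (spreading).** Let $X$ be a finitely supported real random variable. Suppose that $\mathbb E(1-|X-x|)_+\le1/\Lambda$ for every $x$ in its support. Then:

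- (a) every interval of length $\ell$ has probability at most $(\ell+2)/\Lambda$;
- (b) for every integer $m\ge2$,
$$\mathbb EX^2\ge(m^2-1)\Bigl(\frac14-\frac m{6\Lambda}\Bigr).$$

*Proof.* The function $x\mapsto\mathbb E(1-|X-x|)_+$ is convex between consecutive support points. It is nonincreasing as $x$ moves away from the convex hull of the support. So the hypothesis holds for all real $x$.

(a) The functions $(1-|x-x_0-j|)_+$ for $j=0,\dots,\lceil\ell\rceil$ sum to $1$ on $[x_0,x_0+\ell]$. Evaluate them at $X$ and take expectations.

(b) Define
$$\psi(x)=\sum_{j=1}^{m-1}j(m-j)\,\bigl(1-|x-j+m/2|\bigr)_+ .$$
On $[-m/2,m/2]$, this is the piecewise linear interpolant of $m^2/4-x^2$ at the nodes $j-m/2$ for $0\le j\le m$. The nodes have spacing one, so the interpolation error is at most $1/4$. Outside this interval $\psi$ vanishes. Thus
$$\psi(x)\ge\frac{m^2-1}4-x^2\qquad\text{for all real }x.$$
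On the other hand,
$$\mathbb E\psi(X)\le\frac1\Lambda\sum_{j=1}^{m-1}j(m-j)=\frac{m(m^2-1)}{6\Lambda}.$$
Combining the two bounds proves (b). ∎

**Isotropic features.**

**Proposition 5.4.** If $D$ is isotropic, then for every integer $m\ge2$,
$$12B(D)\ge(m^2-1)\,\Lambda\,(3\Lambda-2m). \tag{5.4}$$
If also $\Lambda\ge2$, then $12B(D)\ge(\Lambda-1)^4$.

*Proof.* Let $Z_a=\langle c,q_a\rangle$. Since $A=I$, Lemma 5.2(ii) gives, for $a\le b$,
$$T_{ab}\ \ge\ 1+\|q_a\|^2+Z_b-Z_a\ \ge\ \Lambda-|Z_a-Z_b| .$$
The two outer expressions are symmetric in $a$ and $b$, so the inequality between them holds for all pairs. By (5.2),
$$\sum_b\pi_b\bigl(\Lambda-|Z_a-Z_b|\bigr)_+\le1\qquad\text{for every }a.$$
Thus Lemma 5.3 applies to the variable $X$ that equals $Z_a/\Lambda$ with probability $\pi_a$. Lemma 5.2(iii) gives $\Lambda^2\,\mathbb EX^2\le\|c\|^2=B(D)$. Now (5.4) follows from Lemma 5.3(b).

If $\Lambda\ge2$, take $m=\lfloor\Lambda\rfloor$. Then (5.4) gives $12B(D)\ge(m^2-1)\Lambda^2$. The last assertion follows because
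$$\frac{(\Lambda-1)^4}{\Lambda^2}\le\frac{m^4}{(m+1)^2}\le m^2-1 .\qquad∎$$

**Proof of Theorem 2.1.** The right side of (5.4) is continuous and strictly increasing for $\Lambda\ge m/3$. It equals $12B_m$ at $\Lambda=m$.

(a) If $B(D)\le B_m$, then $\Lambda\le m$, and (5.3) gives $\varrho_d(D)\le m$. The matching lower bound is (4.1) with $d=m-1$.

(b) If $B\ge B_{d+1}$, combine (4.1) with Lemma 3.2. If $B<B_{d+1}$, use (5.4) with $m=d+1$. It bounds $\Lambda$ by a number smaller than $d+1$ that depends only on $B$ and $d$. Since $2<d+1$, (5.3) gives $F(d,d;B,1)<d+1$.

(c) Proposition 5.4 and (5.3) give the upper bound $1+(12B)^{1/4}$. For the lower bound, choose $m\ge2$ with $B_m\le B<B_{m+1}$. By (a), the supremum is at least $m$, and $m>(12B)^{1/4}-1$. ∎

**Completion of Theorem 2.3(a).** Suppose that $D$ is isotropic and $\varrho_{d+k}(D)\ge1+\Gamma_{d,k}>2$. Since $\varrho_d(D)\ge\varrho_{d+k}(D)$, (5.3) gives $\Lambda\ge1+\Gamma_{d,k}$. Proposition 5.4 then gives $12B(D)\ge\Gamma_{d,k}^4$. ∎

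**Proof of the upper bound in Theorem 2.2.** Let $B(D)\le B$ and $\kappa(D)\le\kappa$. Lemma 3.1 bounds the excess by $2B+1\le3B$. Lemma 3.2 bounds it by $(d-k)/(k+1)$. By (5.3), it remains to prove that $\Lambda\le10\sqrt\kappa\,B^{1/4}$.

Put $Y_a=f(q_a)-f(0)$. For $a\le b$, expand $f$ at $q_a$. Lemma 5.2(ii) and $A\succeq I$ give
$$Y_b-Y_a\ \ge\ \tfrac12\|q_b-q_a\|^2\ \ge\ \Lambda-T_{ab}.$$
Hence $T_{ab}\ge(\Lambda-|Y_a-Y_b|)_+$ for all $a,b$. By (5.2), Lemma 5.3 applies to the variable that equals $Y_a/\Lambda$ with probability $\pi_a$. We show that a quarter of its mass lies in a short interval.

Call an index $a$ *early* if its tail mass $\tau=\sum_{b\ge a}\pi_b$ is at least $1/2$. The early indices have total probability at least $1/2$. For an early $a$, let $\bar q=\tau^{-1}\sum_{b\ge a}\pi_bq_b$. By (5.2),
$$1+\|\bar q\|^2=\frac1{\tau^2}\sum_{b,b'\ge a}\pi_b\pi_{b'}T_{bb'}\le\frac1\tau\le2 .$$
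Averaging Lemma 5.2(ii) over the tail and using convexity gives $f(q_a)\le f(\bar q)$. Therefore every early index satisfies
$$Y_a\ \le\ \tfrac12\langle\bar q,A\bar q\rangle-\langle Ac,\bar q\rangle\ \le\ \tfrac32\kappa\sqrt B .$$

In the other direction, $Y_a\ge-\langle Ac,q_a\rangle$ for all $a$. By Lemma 5.2(iii), the right side has second moment at most $\kappa^2B$. Chebyshev's inequality shows that $Y_a<-2\kappa\sqrt B$ has probability at most $1/4$.

So with probability at least $1/4$, $Y_a$ lies in a fixed interval of length $\frac72\kappa\sqrt B$. Lemma 5.3(a) yields
$$\frac14\le\frac1\Lambda\Bigl(\frac{7\kappa\sqrt B}{2\Lambda}+2\Bigr),\qquad\text{that is,}\qquad \Lambda^2\le8\Lambda+14\kappa\sqrt B .$$
Since $\kappa\sqrt B\ge1$, this gives $\Lambda\le(4+\sqrt{30})\sqrt\kappa\,B^{1/4}<10\sqrt\kappa\,B^{1/4}$. ∎

## 6 Related work

The selection problem and its endpoint values are due to Hanneke et al. (2025a,b). The upper bound $d+1$ rests on the volume-sampling theorem of Dereziński and Warmuth (2017). The closest work is Zhang (2026a), from which we take the whitened coordinates, the simplex blocks with their residuals, and the quantity $\Gamma_{d,k}$.

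Liu and Wang (2026) confirmed Zhang's formula for $\lceil3d/2\rceil\le n\le2d-1$ and at $(d,n)=(5,6)$. The upper bounds in both papers use selections that preserve the feature span. A shift of the optimum does not change the ratio of such a selection, so these selections cannot benefit from a bound on the signal.

Liu and Wang also write zero as a mixture of vertices of a section of the residual polytope. Following a ray to a smaller face is the standard constructive proof of Carathéodory's theorem (Grötschel, Lovász and Schrijver, 1988). The new step in Lemma 5.2 is to start each ray at the point preferred by the learner's tie rule, which produces the ordering (ii).

Lemma 5.3(b) is a relative of the inequality between the variance and the largest atom of an integer-valued random variable (Bobkov, Marsiglietti and Melbourne, 2022). Lemma 3.1 analyzes one step of the randomized Kaczmarz method of Strohmer and Vershynin (2009). Lemma 3.2 iterates the anchor step of Zhang (2026a) and finishes with the compression argument of Zhang (2026b). We claim no novelty for these last two lemmas.

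Borodow (2026) compares selection with and without labels, for unweighted least squares under a leverage bound as the budget grows. In that regime the labels affect the leading constant. In ours they change an exponent, as the next section shows.

## 7 Obstructions, algorithms and discussion

### 7.1 Selection without labels

**Proposition 7.1.** Let $0\le k\le d-1$ and $B\ge1$. There are isotropic features with the following property. For every distribution over selections of budget $d+k$ that is fixed before the labels are seen, some labels with $B(D)\le B$ give expected excess at least
$$\frac1{48}\min\Bigl\{\sqrt B,\ \frac{d-k}{k+1}\Bigr\}.$$

*Proof.* Repeat the proof of the lower bound in Theorem 2.2, with $R$ equal to this minimum. The case $R\le2$ is unchanged.

For $R>2$, take $A=I$ and draw $c$ uniformly from the sphere of radius $\sqrt B$. The features do not depend on $c$. For a fixed selection, neither do $q_0$ and $V$. If $s_1\ge s/4$, the excess is at least $R/48$ as before. Otherwise $\dim V\ge s/8$, and (3.2) gives expected excess at least
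$$\frac{B\dim V}d\ge\frac B{8r}\ge\frac R4 .$$
Average over the selection, and then fix a value of $c$ that does at least as well as the average. ∎

### 7.2 Algorithms and discussion

The decomposition of Lemma 5.2 requires at most $d+1$ convex quadratic programs, each with $d$ variables and $N$ constraints. The best of the resulting selections and the $N$ single examples meets all our signal-dependent upper bounds. The procedure needs neither $B$ nor $\kappa$ as input, and its selections use equal weights.

**Discussion.** We do not decide Zhang's conjecture. By Theorem 2.3(b), if it fails at $(d,k)$, then it already fails on a dataset with $B(D)\le\Gamma_{d,k}+1$.

Two questions about bounded signal remain open. The first is the sharp constant in the fourth-root law at budget $d+k$ with $k\ge1$. The second is the order of $F(d,n;B,\kappa)$ for $n<d$. In that range Lemma 3.1 shows that it is finite, although $F_{\mathrm w}(d,n)=\infty$.

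**Conclusion.** For isotropic features, forcing an integer loss ratio $m\ge3$ on every selection of $d$ examples takes signal-to-noise ratio at least $m^2(m^2-1)/12$. A regular simplex with evenly spaced labels needs no more. Ill conditioning lowers the required signal to order $\max\{m,\ m^4/\kappa^2\}$, and no construction lowers it further.

## Appendix A. The two elementary bounds

**Proof of Lemma 3.1.** Choose example $i$ with probability $\|x_i\|^2/(N\operatorname{tr}H)$. Its output is $\hat w=y_ix_i/\|x_i\|^2$. Hence
$$\mathbb E\hat w=\frac{Hw^\star}{\operatorname{tr}H},\qquad \mathbb E\langle\hat w,H\hat w\rangle\le\frac{\lambda_{\max}(H)}{\operatorname{tr}H}\,L_D(0).$$
Since $L_D(w)=L_D(0)-2\langle w,Hw^\star\rangle+\langle w,Hw\rangle$, we obtain
$$\mathbb EL_D(\hat w)\le\Bigl(1+\frac{\lambda_{\max}(H)}{\operatorname{tr}H}\Bigr)L_D(0)-\frac{2\|Hw^\star\|^2}{\operatorname{tr}H}.$$
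The right side is at most $2L_D(0)=2(1+B(D))L_D^\star$. For isotropic data it equals
$$\Bigl(\frac2d+\frac{d-1}d\bigl(1+B(D)\bigr)\Bigr)L_D^\star,$$
which is at most $\max\{2,1+B(D)\}\,L_D^\star$. ∎

**Proof of Lemma 3.2.** We first choose $d-k$ examples, one at a time. Suppose that $j<d$ examples with independent features have been chosen. Let $q+V$ be the affine subspace on which their residuals vanish, with $q\perp V$. Then
$$\frac1N\sum_i\varepsilon_i(q)^2=1+\|q\|^2,\qquad \frac1N\sum_i\|\Pi_V\xi_i\|^2=d-j .$$
So some $i$ with $\Pi_V\xi_i\ne0$ satisfies
$$\frac{\varepsilon_i(q)^2}{\|\Pi_V\xi_i\|^2}\le\frac{1+\|q\|^2}{d-j}.$$
Adding this example increases $\|q\|^2$ by exactly the left side. After $d-k$ steps we have a set $S$ and a subspace $q+V$ with $\dim V=k$ and
$$1+\|q\|^2\le\prod_{j=0}^{d-k-1}\Bigl(1+\frac1{d-j}\Bigr)=\frac{d+1}{k+1}.$$
If $k=0$, the selection $S$ has output $q$ and we are done.

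Otherwise, put $g_i=\varepsilon_i(q)\Pi_V\xi_i$. These vectors sum to $-N\Pi_Vq=0$. Give weight one to $k$ examples whose projected features form a basis of $V$. The negative of the sum of their $g_i$ lies in the cone generated by the remaining $g_i$. By Carathéodory's theorem for cones, at most $k$ further examples with positive weights cancel that sum. The weighted loss $Q$ of these at most $2k$ examples then has $q$ as its unique minimizer on $q+V$.

For $\lambda\ge1$, the objective $Q+\lambda\sum_{i\in S}\varepsilon_i^2$ is strictly convex and uses at most $d+k$ examples. Its minimizer $q_\lambda$ satisfies
$$Q(q_\lambda)+\lambda\sum_{i\in S}\varepsilon_i(q_\lambda)^2\le Q(q).$$
The selected features span, so the points $q_\lambda$ are bounded. As $\lambda\to\infty$, every limit point lies in $q+V$ and has $Q$-value at most $Q(q)$. It therefore equals $q$. Since $\varrho_{d+k}(D)$ is an infimum, it is at most $1+\|q\|^2$. ∎
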